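\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,lined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\res}{Res}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\depth}{depth}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\vv}{\mathfrak{v}}
\newcommand{\ii}{\mathrm{i}}

\title{Which algebraic functions are radical expressions?}
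\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Methods that reduce algebraic programs to polynomial programs take their objectives and constraints in the form of real radical expressions. We determine which functions have this form. A continuous semialgebraic function on a locally closed, full-dimensional domain is given by a single radical expression, defined at every point of the domain, if and only if two local conditions hold. It must be solvable by real radicals on each piece of some subdivision, and near each point it must be a root of a monic polynomial with analytic coefficients. A single division then suffices. When real constants are allowed, we compute the least nesting depth $\delta$ needed on the pieces from the monodromy group and complex conjugation. The least depth of one global expression lies between $\delta$ and $\delta+2$, in any dimension and for any number of pieces, and the constant $2$ is optimal. In particular, although the Pierce--Birkhoff conjecture is false, every continuous piecewise polynomial function can be written as $\sum_i \big(\sum_j p_{ij}|q_{ij}|\big)^{1/N}$ with polynomials $p_{ij},q_{ij}$ and $N$ odd.
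\end{abstract}

\maketitle

\section{Introduction}

We study continuous functions $f:D\to\R$, on a semialgebraic set $D\subset\R^n$, that satisfy an equation
\[
p(f(x),x)=0 \qquad (x\in D),
\]
where $p(z,x)$ is a nonzero polynomial, called a \textit{defining polynomial} of $f$. Such a function can be specified by cutting $D$ into pieces and naming one root of $p$ on each.

Some of these functions have a much simpler description. A \textit{radical expression} is a formula built from variables and constants by the four arithmetic operations and real $r$-th roots. It is \textit{defined} at a point if evaluating it there involves no division by zero and no even root of a negative number. Its \textit{depth} is the largest number of roots nested in one another. We say that $f$ \textit{is a radical expression on $D$} if one such formula is defined and equal to $f$ at every point of $D$, and we write $\depth(f)$ for the least depth of such a formula.

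Radical expressions are the input to the method of \citet{ms}, which turns optimization problems involving them into polynomial programs. That method passes from a formula to a defining polynomial, and then to a choice of root on each connected component of an open set. We ask when this passage can be reversed. Given a defining polynomial and a root on each component, is there a single formula, and how deep must it be?

Galois theory alone does not answer this. The defining polynomial may be reducible, as for $\sqrt{x^2}$, so different components can carry algebraically unrelated functions. Moreover, the formulas of Galois theory are identities in a field, and their denominators can vanish at points of $D$.

\subsection{Related Literature}

Over the complex numbers, an algebraic function is representable by multivalued radicals exactly when its monodromy group is solvable; see \citet{khovanskii}. Real radicals are more restrictive, as the cubic with three real roots shows. Real radical extensions of fields are studied by \citet{isaacs} and \citet{im}, and surveyed by \citet{jensen}. \citet{landau} and \citet{hh} relate nesting depth to the derived series of a Galois group when roots of unity are allowed. \citet{sendra} study towers of radicals over function fields and the varieties they parametrize. These works do not address whether formulas on different regions can be merged into one.

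The best-known question about merging is the Pierce--Birkhoff conjecture, that every continuous piecewise polynomial function is obtained from polynomials by finitely many maxima and minima. It holds in two variables \citep{mahe}, but \citet{llr} recently disproved it in general. Thus the obvious way of merging, by absolute values, fails even for polynomial pieces. \citet{bilski} shows that a piecewise-regular function is a quotient $h/w$, where $w$ is a polynomial and $h$ is a sum of continuous functions that each agree with a polynomial up to sign. There $w$ may vanish at points of the domain, which our definition forbids. Using roots to separate sets that polynomials cannot separate is an idea of \citet{mostowski}.

Our depth bounds rely on a recent theorem about neural networks: the maximum of any number of inputs is computed by two hidden ReLU layers \citep{bhrsy,zimmermann}. One hidden layer is not enough \citep{mb}. We will need to strengthen both statements.

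\subsection{Outline of the Idea}

The main phenomena are visible in small cases.

\begin{example}\label{ex:intro}
On the closed quadrant $x,y\geq0$, the formulas
\[
\frac{x-y}{\sqrt{x}+\sqrt{y}} \qquad\text{and}\qquad \frac{xy}{x+y}
\]
are undefined at the origin, and both extend continuously there. The first can be repaired, since it equals $\sqrt x-\sqrt y$. We will see that no radical expression of any depth repairs the second. On the real line, the function equal to $0$ for $x\leq0$ and to $x$ for $x\geq0$ has two pieces, which merge into $(x+\sqrt{x^2})/2$.
\end{example}

Accordingly, we build a global formula in three steps:
\begin{enumerate}
\item Solve the defining polynomial by real radicals on each piece.
\item Repair each formula so that it is defined on the boundary of its piece.
\item Glue the formulas.
\end{enumerate}
Each of the first two steps has an obstruction, which we identify exactly. The third has none, and it costs at most two levels of nesting.

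\subsubsection{Analogies with Algebraic Numbers}

The second step is a version of rationalizing a denominator. Algebraic integers are closed under sums, products and roots, so a number built from integers without division has a monic defining polynomial. A function that does not vanish at a point behaves there like a unit. This suggests that the obstruction in the second step is a local form of integrality.

\subsubsection{Our Contributions}

Theorem~\ref{thm:main} characterizes radical expressions, with and without division, and determines their depth to within two. Theorem~\ref{thm:monodromy} reduces the solvability condition, and the depth needed on the pieces, to a computation in a permutation group at one sample point per component. Theorem~\ref{thm:spline} gives the depth-two formula for continuous piecewise polynomial functions, and Theorem~\ref{thm:sharp} shows that depth two is necessary. To our knowledge, neither the characterization nor these depth bounds were known.

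\section{Solving a Defining Polynomial by Real Radicals}

Throughout, the coefficient field $\F$ is either $\Q$, as in \citet{ms}, or $\R$. Polynomials, constants in expressions, and semialgebraic sets and functions are all over $\F$. The domain $D\subset\R^n$ is nonempty, semialgebraic, locally closed, and contained in the closure of its interior. The function $f:D\to\R$ is continuous and semialgebraic, as every radical expression on $D$ is. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

\begin{definition}[Piecewise depth]
The \textit{piecewise depth} $\delta(f)$ is the least $j$ for which there are finitely many radical expressions of depth at most $j$ such that, at each point of $D$ outside a nowhere dense set, one of them is defined and equal to $f$. If there is no such $j$, then $\delta(f)=\infty$.
\end{definition}

Clearly $\delta(f)\leq\depth(f)$. To avoid repeatedly subdividing $D$, we use ultrafilters in place of small pieces. Call an ultrafilter $\uu$ of subsets of $\R^n$ \textit{generic} if it contains $D$ and contains no nowhere dense set. Every family with the finite intersection property extends to an ultrafilter, which gives the following two facts.
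\begin{enumerate}
\item[(U1)] If a family of sets has a member in every generic ultrafilter, then finitely many of its members cover $D$ up to a nowhere dense set.
\item[(U2)] If $V\subset D$ is open in $\R^n$ and $a\in\overline V$, then some generic ultrafilter contains $V$ and converges to $a$.
\end{enumerate}

Let $\R_\uu$ be the ultrapower of $\R$: its elements are real functions defined on a member of $\uu$, identified when they agree on a member of $\uu$. It is a real closed field. The zero set of a nonzero analytic function on a connected open set is nowhere dense. So $\R_\uu$ contains $\F(x)$ and, if $\uu$ converges to $a$, the ring $\OO_a$ of real analytic germs at $a$. Define subfields
\[
K_0=\F(x),\qquad K_{j+1}=K_j\big(\{u\in\R_\uu : u^m\in K_j\text{ for some }m\geq1\}\big).
\]
By induction, $K_j=K_j(\uu)$ consists of the classes of the expressions of depth at most $j$ that are defined on a member of $\uu$. Hence, by (U1),
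\begin{equation}\label{eq:delta}
\delta(f)\leq j \iff f\in K_j(\uu)\text{ for every generic }\uu.
\end{equation}

For the rest of this section let $\F=\R$. By continuity, we may delete from a defining polynomial $p$ its repeated factors and its factors not involving $z$. Then
\[
A=\{a\in\R^n : \res_z(p,\partial p/\partial z)(a)\neq0\}
\]
is open and dense. Near a point $a\in A\cap\inter D$, the complex roots of $p$ are distinct analytic functions, and $f$ is one of them. Their germs generate a Galois extension $L$ of $\CC(x)$. Its group $G$ is the \textit{monodromy group}, and it permutes the roots of $p(z,a)$ faithfully. Complex conjugation of values gives a further automorphism $\tau$ of $L$, which has order two and normalizes $G$. Put
\[
G_0=G,\qquad G_{j+1}=\big\langle (g\tau)^2 : g\in G_j\big\rangle .
\]
Suppose $\tau$ normalizes $G_j$. Then $G_{j+1}\subset G_j$. The coset $G_j\tau$ is stable under conjugation by $G_j$ and by $\tau$, so both normalize $G_{j+1}$. Conjugation by $\tau$ inverts every element of $G_j/G_{j+1}$, so this quotient is abelian. The sequence $G_j$ plays the role for real radicals that the derived series plays for complex ones, and it leads to Algorithm~\ref{algo:depth}.

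\begin{algorithm}
\caption{Compute the Piecewise Depth}\label{algo:depth}
\KwIn{A function $f$ on $D$ and a defining polynomial $p$, as above.}
\KwOut{The piecewise depth $\delta(f)$ over $\R$.}
\BlankLine
$\delta\gets0$\;
\ForEach{connected component $C$ of $A\cap\inter D$}{
Pick a sample point $a\in C$\;
$H\gets$ the monodromy group, acting on the roots of $p(z,a)$\;
$\tau\gets$ complex conjugation, acting on these roots\;
$j\gets0$\;
\While{some element of $H$ moves the root $f(a)$}{
$H'\gets\langle(g\tau)^2 : g\in H\rangle$\;
\lIf{$H'=H$}{\Return $\infty$}
$H\gets H'$, \ $j\gets j+1$\;
}
$\delta\gets\max(\delta,j)$\;
}
\Return $\delta$\;
\end{algorithm}

\begin{theorem}\label{thm:monodromy}
For $\F=\R$, Algorithm~\ref{algo:depth} returns $\delta(f)$.
\end{theorem}

\begin{proof}
Let $V\subset A\cap\inter D$ be open, connected and simply connected. The roots of $p$ are complex-valued analytic functions on $V$. They identify the data $(L,G,\tau,f)$ at all points of $V$, so the choice of sample point in a component does not matter. Finitely many such sets $V$, the open cells of a cylindrical algebraic decomposition, cover $D$ up to a nowhere dense set. Every generic $\uu$ contains one of them, and each lies in some generic $\uu$. For $V\in\uu$, the field $L$ embeds in $\R_\uu(\ii)$, compatibly with conjugation. By \eqref{eq:delta}, it suffices to show that $f\in K_j$ if and only if $G_j$ fixes $f$.

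We first show that the fixed field $L_j$ of $G_j$ lies in $K_j(\ii)$. This holds for $j=0$. The abelian group $Q=G_j/G_{j+1}$ acts on $L_{j+1}$, which is therefore spanned over $\CC$ by eigenvectors of $Q$. If $gu=\chi(g)u$ for all $g\in Q$, then
\[
g\tau u=\tau g^{-1}u=\tau\big(\chi(g)^{-1}u\big)=\chi(g)\,\tau u .
\]
So the real and imaginary parts of $u$ lie in the same eigenspace. Their $|Q|$-th powers are real elements of $L_j$, and so lie in $K_j$ by induction. Hence $L_{j+1}\subset K_{j+1}(\ii)$. Since $f$ is real, it lies in $K_j$ whenever $G_j$ fixes it.

Conversely, let $\overline L$ be the algebraic closure of $L$ in $\R_\uu(\ii)$. We claim that each $g\in G_j$ extends to an automorphism $\gamma$ of $\overline L$ that fixes $K_j(\ii)$ pointwise. This holds for $j=0$. Given such a $\gamma$, the automorphism $(\gamma\tau)^2$ extends $(g\tau)^2$ and fixes $K_j(\ii)$. If $u$ is real and $u^m\in K_j$, then $\gamma u=\zeta u$ for a root of unity $\zeta$, and $(\gamma\tau)^2u=\bar\zeta\zeta u=u$. So $(\gamma\tau)^2$ fixes $K_{j+1}(\ii)$, which proves the claim for $j+1$. In particular, $G_j$ fixes $f$ whenever $f\in K_j$.
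\end{proof}

\begin{example}
Let $f$ be the largest real root of $z^3-3z-2x$ for $x>-1$, so that $G=S_3$. For $x>1$, the permutation $\tau$ is a transposition, the sequence is $S_3,A_3,1$, and the piecewise depth is $2$, as in Cardano's formula. For $|x|<1$, the permutation $\tau$ is trivial and the sequence stops at $A_3$. So the components must be tested separately, even though $f$ is analytic across $x=1$.
\end{example}

\section{Removing Vanishing Denominators}

Let $\E_j$ be the ring of functions on $\R^n$ given by expressions of depth at most $j$ that contain no division and are defined everywhere. Thus $\E_0=\F[x]$. Our goal in this section is to write $f$, on the closure of each piece, as a quotient of two elements of $\E_j$. We start with a classical fact, which underlies the linear independence of real radicals \citep{mordell}.

\begin{lemma}\label{lem:trace}
Let $K\subset L$ be a finite extension of ordered fields. If $u\in L\setminus K$ has a positive power in $K$, then $\Tr_{L/K}(u)=0$.
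\end{lemma}

\begin{proof}
Let $e>1$ be the degree of $u$ over $K$. The product of the conjugates of $u$ lies in $K$ and equals $\zeta u^e$ for a root of unity $\zeta$. Then $\zeta\in L$, so $\zeta=\pm1$. The minimal polynomial of $u$ is therefore $T^e-u^e$, whose roots sum to zero.
\end{proof}

\begin{lemma}\label{lem:integral}
Let $\uu$ be generic. Every $g\in K_j(\uu)$ that is integral over $\F[x]$ is the class of an element of $\E_j$.
\end{lemma}

\begin{proof}
For $j=0$, this says that $\F[x]$ is integrally closed. Let $g\in K_{j+1}$. Then $g$ lies in a field $L=K_j(u_1,\dots,u_s)\subset\R_\uu$ with all $u_i^m\in K_j$ for some $m$. Choose a basis $e_1,\dots,e_d$ of $L$ over $K_j$ consisting of monomials in the $u_i$. Lemma~\ref{lem:trace} gives $\Tr(e_k/e_l)=0$ for $k\neq l$. Hence $g=g_1+\dots+g_d$, where
\[
g_l=\frac{e_l}{d}\Tr\Big(\frac{g}{e_l}\Big)=\frac1d\sum_\sigma\frac{e_l}{\sigma(e_l)}\,\sigma(g)
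\]
and $\sigma$ runs over the $K_j$-embeddings of $L$ into an algebraic closure. Each $e_l/\sigma(e_l)$ is a root of unity, so $g_l$ is integral over $\F[x]$. By induction, $g_l^m\in K_j$ is the class of some $P_l\in\E_j$. Then $g_l$ is the class of one of the two functions $\pm(P_l^2)^{1/(2m)}\in\E_{j+1}$.
\end{proof}

Integrality over $\F[x]$ is too much to ask in general, since it fails for $1/(1+x^2)$. We need its local analytic form.

\begin{definition}[Algebroid]
A continuous function $g$ on $D$ is \textit{algebroid} at $a\in D$ if there are $c_1,\dots,c_e\in\OO_a$ with $g^e+c_1g^{e-1}+\dots+c_e=0$ on $D$ near $a$.
\end{definition}

\begin{lemma}\label{lem:algebroid}
Let $g$ be continuous on $D$, and let $a\in D$.
\begin{enumerate}
\item If $g$ has a defining polynomial $p$ with $p(z,a)\not\equiv0$, then $g$ is algebroid at $a$.
\item If $g$ is algebroid at $a$ and $g(a)\neq0$, then the germ of $1/g$ lies in $\OO_a[g]$.
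\item If $g$ is a radical expression on $D$, then $g$ is algebroid at $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1) and (2), apply Weierstrass preparation to the given equation at the point $(g(a),a)$. As $g$ is continuous, we may discard the unit factor. This leaves a monic $P\in\OO_a[z]$ with $P(g(x),x)=0$ on $D$ near $a$ and $P(z,a)=(z-g(a))^e$, which proves (1). If $g(a)\neq0$, then the constant term of $P$ is a unit of $\OO_a$, which proves (2). Continuous germs integral over $\OO_a$ form a ring closed under those real roots that are defined, so (3) follows from (2) by induction on the expression.
\end{proof}

\begin{example}
The function $xy/(x+y)$ of Example~\ref{ex:intro} is not algebroid at the origin. A monic equation on the quadrant would hold in the fraction field of $\OO_0$. But $\OO_0$ is integrally closed, and $x+y$ does not divide $xy$ in it.

By part (1), the condition only needs checking at common zeros of the coefficients of $p$. For $n=1$, we can choose $p$ so that there are none. At such a zero, the condition may still hold: the radical expression $y/(1+\sqrt{1+x})$ has the irreducible defining polynomial $xz^2+2yz-y^2$, which vanishes identically over the origin.
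\end{example}

We now show that this necessary condition is the only obstruction to repairing a formula.

\begin{theorem}\label{thm:quotient}
Suppose that $\delta(f)\leq j$ and that $f$ is algebroid at every point of $D$. Then there are finitely many open semialgebraic sets $V\subset D$, whose closures cover $D$, and functions $F_V,W_V\in\E_j$ with $W_V\geq0$, such that
\[
W_V>0\quad\text{and}\quad W_Vf=F_V\qquad\text{on }D\cap\overline V .
\]
If $f$ has a defining polynomial that is monic in $z$, we can take all $W_V=1$.
\end{theorem}

\begin{proof}
Fix a generic $\uu$. Let $L=\F(x)(f)\subset K_j(\uu)$, and let $q(z,x)$ be the minimal polynomial of $f\in L$ over $\F(x)$, with denominators cleared. The integral closure $B$ of $\F[x]$ in $L$ is a finite $\F[x]$-module. Choose generators $b_1,\dots,b_s$ of the ideal
\[
I=\{b\in B : bf\in B\},
\]
and write $b_i=R_i(f,x)$ with $R_i\in\F(x)[z]$. By Lemma~\ref{lem:integral}, the elements $b_i$ and $b_if$ are the classes of some $W_i,F_i\in\E_j$. In the monic case $I=B$, and we take $s=1$ and $W_1=1$. Let $V$ be the interior of the set of points of $D$ at which the $R_i$ are defined and
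\[
q(f,x)=0,\qquad R_i(f,x)=W_i,\qquad W_if=F_i\qquad(i=1,\dots,s).
\]
A semialgebraic set differs from its interior by a nowhere dense set, so $V\in\uu$. By (U1), finitely many of these sets $V$ have union dense in $\inter D$, and hence in $D$. Put $W_V=\sum W_i^2$ and $F_V=\sum W_iF_i$. By continuity, $W_Vf=F_V$ on $D\cap\overline V$. It remains to show that the $W_i$ do not all vanish at any $a\in D\cap\overline V$.

By (U2), choose a generic $\vv$ that contains $V$ and converges to $a$. Since $q(f,x)=0$ on $V$, there is an embedding $L\to\R_\vv$ over $\F(x)$ that sends $f$ to $f$, and hence $b_i$ to $W_i$. Together with $\OO_a\subset\R_\vv$, it gives a homomorphism
\[
C:=B\otimes_{\F[x]}\OO_a\longrightarrow\R_\vv .
\]
The map $\F[x]\to\OO_a$ is flat with geometrically regular fibers, because $\R[x]$ is excellent and the characteristic is zero. So the same holds for $B\to C$. Normality ascends along such maps \citep[Theorem 23.9 and \S32]{matsumura}, so the Noetherian ring $C$ is a finite product of integrally closed domains. The homomorphism factors through one of them, $C_1$, which is flat over $B$ and integral over $\OO_a$. A nonzero ideal of $C_1$ contains a nonzero element coming from $\OO_a$, so $C_1\to\R_\vv$ is injective.

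Write $f=u/v$ with $u,v\in B$. Since $f$ is algebroid at $a$, it is integral over $C_1$, and so $f\in C_1$. The ideal $I$ is the kernel of the map $B\to B/vB$ given by multiplication by $u$. Flatness therefore gives
\[
IC_1=\{c\in C_1 : cu\in vC_1\}=C_1 .
\]
Thus $1=\sum c_iW_i$ in $\R_\vv$, with each $c_i$ integral over $\OO_a$ and hence bounded on a member of $\vv$. Taking limits along $\vv$ shows that some $W_i(a)\neq0$.
\end{proof}

\section{Gluing Radical Expressions}

We now merge the formulas on the pieces. We use the two-layer theorem in the following form, which the constructions in both cited papers provide.

\begin{lemma}[{\citealp[Sections 1.1 and 1.3]{bhrsy}; \citealp[Section 3]{zimmermann}}]\label{lem:twolayer}
The function $\max(0,z_1,\dots,z_m)$ is a rational linear combination of functions
\[
\big(\lambda+|y_1|+\dots+|y_s|\big)_+,\qquad s\geq0,
\]
in each of which $\lambda,y_1,\dots,y_s$ are linearly independent rational linear forms in $z$.
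\end{lemma}

Since $|u|=\sqrt{u^2}$, the maximum of finitely many elements of $\E_j$ lies in $\E_{j+2}$.

Let $\A\subset\E_1$ be the ring of finite sums $\sum p_i|q_i|$ with $p_i,q_i\in\F[x]$. By the finiteness theorem \citep[Theorem 2.4.1]{pd}, a closed semialgebraic set can be written as $Z=\bigcup_\mu\bigcap_\nu\{q_{\mu\nu}\geq0\}$ with finitely many $q_{\mu\nu}\in\F[x]$. Then
\[
h_Z=\prod_\mu\sum_\nu(q_{\mu\nu})_-\ \in\A
\]
is nonnegative and vanishes exactly on $Z$. We take $h_\emptyset=1$.

\subsection{Pieces of Positive Depth}

Here the idea is to push each formula down outside its own piece, steeply enough that a maximum selects the correct one.

\begin{theorem}\label{thm:glue}
Let $j\geq1$, and let $X=Z_1\cup\dots\cup Z_m$ with each $Z_i\subset\R^n$ closed and semialgebraic. If $F:X\to\R$ agrees on each $Z_i$ with some $g_i\in\E_j$, then $F$ is the restriction of an element of $\E_{j+2}$.
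\end{theorem}

\begin{proof}
The function $g_i-F$ is continuous and semialgebraic on $X$, and it vanishes where $h_{Z_i}$ does. By the {\L}ojasiewicz inequality and the polynomial growth of continuous semialgebraic functions on closed sets \citep[Theorem 2.6.6 and Proposition 2.6.2]{bcr}, there are an odd $N$ and a polynomial $P\geq1$ with $|g_i-F|^N\leq P\,h_{Z_i}$ on $X$. With the polynomials $q_{\mu\nu}$ that describe $Z_i$, put
\[
H_i=P\prod_\mu\sum_\nu\big((q_{\mu\nu})_-\big)^{1/N}.
\]
Then $H_i$ vanishes on $Z_i$, and $H_i\geq|g_i-F|$ on $X$ by subadditivity of the $N$-th root. Also $H_i\in\E_1$, because $2(q_-)^{1/N}=(q^2)^{1/(2N)}-q^{1/N}$. So $g_i-H_i\in\E_j$ is at most $F$ on $X$, with equality on $Z_i$. Hence $F=\max_i(g_i-H_i)$, and Lemma~\ref{lem:twolayer} applies.
\end{proof}

\subsection{Polynomial Pieces}

For polynomial pieces, the argument above gives depth three. To reach depth two, we will take the $N$-th roots last instead of first. The next lemma shows that one root can cut out connected components of the set where an element of $\A$ is nonzero.

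Its proof uses the real spectrum of $\F[x]$; see \citet[Chapter 7]{bcr} and \citet[Chapter 4]{pd}. We identify semialgebraic sets with constructible subsets of the real spectrum. A family of them with the finite intersection property has a common point there, and closed semialgebraic sets are stable under specialization. The \textit{separating ideal} of two points $\alpha,\beta$ is generated by the polynomials $q$ with $q(\alpha)\geq0$ and $q(\beta)\leq0$. If it is proper, then $\alpha$ and $\beta$ have a common specialization whose support is its radical \citep{madden}.

\begin{lemma}\label{lem:cut}
Let $X\subset\R^n$ be closed and semialgebraic, let $a\in\A$, and let $U$ be a semialgebraic subset of $X\cap\{a\neq0\}$ that is relatively open and closed. For every large odd $N$ there is $b\in\A$ with $a\mathbf 1_U=b^{1/N}$ on $X$.
\end{lemma}

\begin{proof}
Let $U'$ be the complement of $U$ in $X\cap\{a\neq0\}$. Let $J$ and $J'$ be the ideals of elements of $\A$ that vanish on $U$ and on $U'$, respectively. It suffices to show that a power of $a$ lies in $J+J'$. Indeed, if $a^{N-1}=c+c'$ with $c\in J$ and $c'\in J'$, then $b=ac'$ equals $a^N$ on $U$ and vanishes on $X\setminus U$.

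Suppose instead that a prime ideal $\mathfrak P$ of $\A$ contains $J+J'$ but not $a$. The sets $U\cap\{c\neq0\}$, for $c\in\A\setminus\mathfrak P$, are nonempty and closed under finite intersections. So the real spectrum has a point $\alpha\in U$ such that every element of $\A$ vanishing at $\alpha$ lies in $\mathfrak P$. There is likewise such a point $\beta\in U'$.

If $q(\alpha)\geq0$ and $q(\beta)\leq0$, then $q-|q|$ and $q+|q|$ lie in $\mathfrak P$, and so does $q$. Hence the separating ideal lies in $\mathfrak P$, and $\alpha,\beta$ have a common specialization $\gamma$ whose support lies in $\mathfrak P$. Choose a polynomial $a_0$ such that $a-a_0$ vanishes at $\alpha$. Then $a-a_0\in\mathfrak P$, so $a_0\notin\mathfrak P$ and $a_0(\gamma)\neq0$. The closed set $\{a=a_0\}$ contains $\alpha$, and hence $\gamma$. Thus $\gamma$ lies in $\overline U\cap\overline{U'}\cap\{a\neq0\}$. This set is empty, a contradiction.
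\end{proof}

To apply Lemma~\ref{lem:cut}, we need a version of Lemma~\ref{lem:twolayer} that controls where each term is nonzero. Call a continuous function on $\R^m$ \textit{conewise linear} if it is a rational linear form on each cone of some complete rational fan. A \textit{hinge} is a function $a_+$, where $a$ is a rational linear combination of rational linear forms and their absolute values. Write $\supp G$ for the closure of $\{G\neq0\}$, and say that $G$ is \textit{strictly supported} in a cone $\Omega$ if $\supp G\subset\Omega\cup\{0\}$. The first part of the next proof adapts the device of flipping cones modulo lines, as in \citet{lawrence}.

\begin{lemma}\label{lem:interior}
Let $t$ be a nonzero rational linear form on $\R^m$, and let $\Omega\subset\{t>0\}$ be an open cone. Every conewise linear $G$ that is strictly supported in $\Omega$ is a rational linear combination of hinges strictly supported in $\Omega$.
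\end{lemma}

\begin{proof}
If $m=1$, then $G$ is a multiple of $t_+$. Let $m\geq2$, and suppose first that $\Omega=\{t>0\}$. Call a function \textit{degenerate} if it is invariant under all translations along some line. Write $\equiv$ for equality modulo finite sums of degenerate functions. Linear forms and their absolute values are degenerate, so every hinge satisfies $a_+\equiv(-a)_+$.

\textit{Step 1: a representation in general position.} Take a rational simplicial fan on whose cones $G$ is linear. Let $\sigma$ range over its $m$-dimensional cones on which $G$ is a nonzero form $G_\sigma$. The rational generators $w_1,\dots,w_m$ of such a cone satisfy $t(w_i)>0$. Let $c$ be a rational vector with $t(c)>0$ whose coordinates $c_i$ in each of these bases are nonzero. Integrating the derivative of $G$ along $c$ gives
\[
G(x)=\sum_\sigma G_\sigma(c)\cdot\operatorname{length}\{s\geq0 : x-sc\in\sigma\}.
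\]
Fix $\sigma$, and write $x=\sum z_ic_iw_i$ and $z_0=0$. Let $I=\{i:c_i>0\}$, which is nonempty, and let $J=\{0,\dots,m\}\setminus I$. The length is
\[
\Big(\min_{i\in I}z_i-\max_{i\in J}z_i\Big)_+=\sum_{S\subset I}(-1)^{|S|+1}\max_{i\in J\cup S}z_i\equiv\pm\max(0,z_1,\dots,z_m).
\]
The terms of Lemma~\ref{lem:twolayer} with $s<m-1$ are degenerate. So $G$ is congruent to a combination of hinges $a_+$ with $a=\lambda+\sum_{k=1}^{m-1}|y_k|$, where $(\lambda,y)$ is a system of coordinates.

To each of these hinges attach the vector with $\lambda=1$ and $y=0$, and the vectors with $\lambda=-1$ and $y$ equal to plus or minus a standard basis vector. The $z$-coordinates $\eta\neq0$ of such a vector do not depend on $c$. The value of $t$ on it is $\sum\eta_it(w_i)c_i$, which is a nonzero linear function of $c$. We choose $c$ so that all these values are nonzero. Then $(t,y)$ is also a system of coordinates, and $a$ is a nonzero rational multiple of
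\begin{equation}\label{eq:slopes}
t-\sum_{k=1}^{m-1}\big(\alpha_k(y_k)_+-\beta_k(y_k)_-\big),\qquad\alpha_k,\beta_k\in\Q\setminus\{0\}.
\end{equation}
Hence $G$ is congruent to a combination of positive parts of functions \eqref{eq:slopes}.

\textit{Step 2: flipping.} Fix $k$. Write $[\alpha,\beta]$ for the positive part of \eqref{eq:slopes} with $(\alpha_k,\beta_k)=(\alpha,\beta)$ and the other slopes held fixed. On $y_k\geq0$ it does not depend on $\beta$, and on $y_k\leq0$ it does not depend on $\alpha$. So
\[
[\alpha,\beta]+[\alpha',\beta']=[\alpha,\beta']+[\alpha',\beta].
\]
Since $[\gamma,\gamma]$ is degenerate, we get $[\alpha,\beta]\equiv-[\beta,\alpha]$ and $[\alpha,\beta]\equiv[\alpha,\gamma]+[\gamma,\beta]$. When $\alpha$ and $\beta$ have the same sign, we use the second relation with $\gamma$ of the opposite sign. We then use the first to put the positive slope first. Doing this for each $k$ leaves only hinges with $\alpha_k>0>\beta_k$ for all $k$. These are strictly supported in $\{t>0\}$.

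\textit{Step 3: the congruence is an equality.} The difference $R$ between $G$ and the resulting combination is strictly supported in $\{t>0\}$. It is a sum of functions invariant along nonzero vectors $v_1,\dots,v_e$. Choose a form $t'$ close to $t$ with $\supp R\subset\{t'\geq0\}$ and all $t'(v_i)\neq0$, and change signs so that $t'(v_i)<0$. For all $x$ and $M$,
\[
\sum_{S\subset\{1,\dots,e\}}(-1)^{|S|}R\Big(x+M\sum_{i\in S}v_i\Big)=0 .
\]
For large $M$, all terms with $S\neq\emptyset$ vanish. So $R=0$, which settles the case $\Omega=\{t>0\}$.

\textit{Step 4: general $\Omega$.} Identify $\{t=1\}$ with $\R^{m-1}$ by rational coordinates $w$. There $G$ has compact support, and it is affine on the cells of finitely many hyperplanes $\langle\nu_i,w\rangle=r_i$ with $\nu_i\in\Z^{m-1}$ and $r_i\in\Q$. We include the standard basis vectors among the $\nu_i$. The barycentric subdivision $T$ of the periodic arrangement $\langle\nu_i,w\rangle\in\Z$ is a rational triangulation. The \textit{hat function} of a vertex is affine on each simplex, equals $1$ at that vertex, and vanishes at the others. Up to integer translation, $T$ has finitely many hat functions. Extend each one homogeneously to $\{t>0\}$, and by zero elsewhere. By Steps 1--3, each is a combination of hinges strictly supported in $\{t>0\}$, whose supports in $\{t=1\}$ lie within a common distance $\rho$ of the vertex.

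Let $N$ be a multiple of the denominators of the $r_i$. Then $G$ is affine on the simplices of $T/N$, so it is a rational combination of the hat functions of $T/N$ at vertices in $\supp G$. Rational affine substitutions in $w$ are linear substitutions on $\R^m$, and they preserve hinges. So $G$ is a combination of hinges strictly supported in $\{t>0\}$ whose supports in $\{t=1\}$ lie within $\rho/N$ of that of $G$. For large $N$, these are strictly supported in $\Omega$.
\end{proof}

Next, we allow the support to touch the boundary.

\begin{lemma}\label{lem:orthant}
Let $\Omega=\{\ell_1>0,\dots,\ell_r>0\}$ be the open orthant of $\R^r$. Every conewise linear $F$ that vanishes outside $\Omega$ is a rational linear combination of hinges that vanish outside $\Omega$. In particular, this holds for $\min(\ell_1,\dots,\ell_r)_+$.
\end{lemma}

\begin{proof}
We may assume $F\neq0$, and we induct on the dimension $d$ of $E=\supp F\cap\partial\Omega$. If $d=0$, then Lemma~\ref{lem:interior} applies. Otherwise, take a complete rational simplicial fan that refines the coordinate orthants and on whose cones $F$ is linear. Then $E$ is a union of its cones. Let $\sigma\subset E$ be one of dimension $d$, and choose rational coordinates $(s,y)\in\R^d\times\R^{r-d}$ with $\sigma=\{s\geq0,\ y=0\}$. Since $F$ vanishes on $\sigma$, there is a conewise linear $G$ with $F(s,y)=G(y)$ near the relative interior of $\sigma$.

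Let $I\neq\emptyset$ index the $\ell_i$ that vanish on $\sigma$. These are forms in $y$, and we put $t=\sum_{i\in I}\ell_i$. Near a relative interior point of $\sigma$, the set $E$ coincides with $\sigma$. So $G$ is strictly supported in $\Omega'=\{y:\ell_i(y)>0\text{ for }i\in I\}$. By Lemma~\ref{lem:interior}, $G=\sum c_\nu(a_\nu)_+$ with hinges strictly supported in $\Omega'$. There is a constant $C$ with $|y|\leq Ct$ and $a_\nu\leq Ct$ on their supports. For a large integer $M$, put
\[
F_\sigma=\sum_\nu c_\nu\Big(a_\nu(y)-\sum_{k=1}^d(Mt-s_k)_+\Big)_+ .
\]
This combination of hinges equals $F$ near the relative interior of $\sigma$.

On the support of the $\nu$-th hinge, we have $y\in\supp(a_\nu)_+$ and $s_k\geq(M-C)t$ for all $k$. A point of this support with $y=0$ lies in $\sigma$. At a point with $y\neq0$, we have $\ell_i>0$ for $i\in I$. For $i\notin I$, the form $\ell_i$ is a nonzero nonnegative combination of the $s_k$ plus a form in $y$, so it is also positive there once $M$ is large. Thus each hinge has support in $\Omega\cup\sigma$, and it vanishes outside $\Omega$.

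Subtract from $F$ the functions $F_\sigma$ for all $d$-dimensional cones $\sigma\subset E$. The support of the result meets $\partial\Omega$ only within $E$, and it misses the relative interiors of these cones. The induction hypothesis now applies.
\end{proof}

We call a semialgebraic function \textit{piecewise polynomial} if there are finitely many polynomials such that it agrees at each point with one of them.

\begin{theorem}\label{thm:spline}
Let $F$ be a continuous piecewise polynomial function on a closed semialgebraic set $X\subset\R^n$. Then there are an odd $N$ and finitely many polynomials $p_{ij},q_{ij}$ such that
\[
F=\sum_i\Big(\sum_jp_{ij}\,|q_{ij}|\Big)^{1/N}\qquad\text{on }X.
\]
In particular, $F$ is the restriction of an element of $\E_2$.
\end{theorem}

\begin{proof}
Let $g_1,\dots,g_m$ be the polynomials of $F$. For a nonempty proper subset $S$ of $\{1,\dots,m\}$, put
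\[
t_S=\Big(\min_{i\in S,\ k\notin S}(g_k-g_i)\Big)_+,\qquad
U_S=\Big\{x\in X : t_S>0,\ F\geq\min_{k\notin S}g_k\Big\}.
\]
The complement of $U_S$ in $X\cap\{t_S>0\}$ is given by $F\leq\max_{i\in S}g_i$. So $U_S$ is open and closed in $X\cap\{t_S>0\}$. At any point, the nonzero numbers $t_S$ are the gaps between consecutive distinct values of the $g_i$. Adding the gaps that lie below $F$ gives
\[
F=\min_ig_i+\sum_St_S\mathbf 1_{U_S}.
\]
Substitute the differences $g_k-g_i$ for the coordinates in Lemma~\ref{lem:orthant}. This gives $t_S=\sum c_\nu(a_\nu)_+$ with $a_\nu\in\A$ and $\{a_\nu>0\}\subset\{t_S>0\}$. Hence
\[
t_S\mathbf 1_{U_S}=\sum_\nu c_\nu\,a_\nu\mathbf 1_{U_S\cap\{a_\nu>0\}},
\]
and $U_S\cap\{a_\nu>0\}$ is open and closed in $X\cap\{a_\nu\neq0\}$. By Lemma~\ref{lem:twolayer}, $\min_ig_i$ is a rational combination of functions $a\mathbf 1_{\{a>0\}}$ with $a\in\A$. Apply Lemma~\ref{lem:cut} to all these terms with a common odd $N$, and move the rational coefficients under the roots.
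\end{proof}

\begin{remark}
The outer roots cannot be replaced by absolute values, at any depth. Functions built from polynomials by ring operations and absolute values are exactly those in the Pierce--Birkhoff conjecture, and they do not include the counterexample of \citet{llr}.
\end{remark}

\section{Recognizing a Radical Expression}

We can now combine the three steps.

\begin{theorem}\label{thm:main}
Let $D\subset\R^n$ be semialgebraic, locally closed, and contained in the closure of its interior. Let $f:D\to\R$ be continuous and semialgebraic.
\begin{enumerate}
\item The function $f$ is a radical expression on $D$ if and only if $\delta(f)<\infty$ and $f$ is algebroid at every point of $D$. In that case $f=F/W$ with $F,W\in\E_{\delta(f)+2}$ and $W>0$ on $D$. In particular,
\[
\delta(f)\leq\depth(f)\leq\delta(f)+2 .
\]
\item If $D$ is closed, then $f$ is a radical expression without division on $D$ if and only if $\delta(f)<\infty$ and $f$ has a defining polynomial that is monic in $z$. In that case $f$ is the restriction of an element of $\E_{\delta(f)+2}$.
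\end{enumerate}
\end{theorem}

\begin{proof}
The conditions in (1) are necessary by Lemma~\ref{lem:algebroid}. Those in (2) are necessary because ring operations and roots preserve integrality over $\F[x]$.

For sufficiency in (1), let $j=\delta(f)$, and take $V,F_V,W_V$ from Theorem~\ref{thm:quotient}. The set $Y=\overline D\setminus D$ is closed, since $D$ is locally closed. Put
\[
W=h_Y\prod_V\big(W_V+h_{\overline V}\big),\qquad
g_V=h_YF_V\prod_{V'\neq V}\big(W_{V'}+h_{\overline{V'}}\big).
\]
These functions lie in $\E_j$ if $j\geq1$, and in $\A$ if $j=0$. Every factor of $W$ is positive on $D$. Define $F$ on $\overline D$ by $F=Wf$ on $D$ and $F=0$ on $Y$. Then $F=g_V$ on $\overline V$. These finitely many closed sets cover $\overline D$, so $F$ is continuous. If $j\geq1$, then Theorem~\ref{thm:glue} extends $F$ to an element of $\E_{j+2}$. If $j=0$, then $F$ is piecewise polynomial, and Theorem~\ref{thm:spline} does the same.

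In (2), Theorem~\ref{thm:quotient} gives $f=F_V$ on $\overline V$. We apply Theorem~\ref{thm:glue} or Theorem~\ref{thm:spline} directly to $f$.
\end{proof}

\subsection{Example: The Maximum of Three Numbers}

Polynomials have $\depth=\delta$, and $|x|$ has $\depth=\delta+1$. The remaining value also occurs. The following extends the one-layer lower bound of \citet{mb} to formulas with products, quotients and arbitrary roots.

\begin{theorem}\label{thm:sharp}
The function $f=\max(0,x,y)$ on $\R^2$ has $\delta(f)=0$ and $\depth(f)=2$.
\end{theorem}

\begin{proof}
Suppose that $f$ has an expression of depth at most one. Its radicands are analytic at the origin. By Lemma~\ref{lem:algebroid}(2), the germ of $f$ lies in the ring generated over $\OO_0$ by the radicals that occur. So $f=\sum v_i$, where the $v_i$ are continuous germs with $v_i^m\in\OO_0$ for a common $m$.

Call $v_i$ \textit{tame} if $|v_i|=|\varphi|$ for some $\varphi\in\OO_0$. Let $\uu$ be generic and converge to the origin, and let $K\subset\R_\uu$ be the fraction field of $\OO_0$. The classes of $f$ and of the tame $v_i$ lie in $K$. Conversely, if the class of $v_i$ is $\varphi\in K$, then $\varphi^m=v_i^m\in\OO_0$. As $\OO_0$ is integrally closed, $\varphi\in\OO_0$, and $v_i$ is tame. Taking traces and using Lemma~\ref{lem:trace}, we find that $f$ equals the sum of the tame $v_i$ in $\R_\uu$. By continuity and (U2), this equality holds near the origin.

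Let $v$ be tame, with $|v|=|\varphi|$. If $\varphi(0)\neq0$, then $v=\pm\varphi$. If $\varphi$ vanishes to order one, then its zero set locally has two sides, so $v$ is $\pm\varphi$ or $\pm|\varphi|$. Otherwise $v(w)=O(|w|^2)$. In each case, $v(w)-v(-w)$ is a linear form up to $O(|w|^2)$. So the homogeneous function $f(w)-f(-w)$ is linear. But it equals $1$ at each of $(1,0)$, $(0,1)$ and $(1,1)$, a contradiction. The upper bound follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Example: A Convex Quartic}

Let $\F=\R$, and let $f$ be the largest real root of $z^4+x_1z^2+x_2z+x_3$ on $D=\{x_1\geq0,\ x_3\leq0\}$. The quartic is strictly convex and has a real root, so $f$ is continuous. In the interior of $D$ there are two real roots, numbered $1$ and $2$, and a conjugate pair. Thus $\tau=(34)$, and Algorithm~\ref{algo:depth} produces the groups
\[
S_4,\quad A_4,\quad \langle(12)(34),(13)(24)\rangle,\quad\langle(12)(34)\rangle,\quad1 .
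\]
So $\delta(f)=4$, which is one more than the derived length of $S_4$. By Theorem~\ref{thm:main}, a single formula of depth at most six, with no division and no case distinction, gives $f$ on all of $D$. No formula of depth three does.

\subsection{Example: Eigenvalues}

Let $\F=\R$, and let $M(x)$ be a real symmetric polynomial matrix whose characteristic polynomial is irreducible over $\CC$. Its $k$-th eigenvalue is continuous on $\R^n$ and has a monic defining polynomial. All roots are real, so $G_{j+1}$ is generated by the squares in $G_j$. These subgroups are normal in the transitive group $G$, so one of them fixes a root only if it is trivial. The sequence reaches the trivial group exactly when $|G|$ is a power of two.

Hence the $k$-th eigenvalue is a radical expression on $\R^n$ if and only if $G$ is a $2$-group. Necessity is the analogue for functions of the theorem of \citet{isaacs}. Theorem~\ref{thm:main} adds that one formula without division is then valid everywhere, including where eigenvalues cross.

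\section{Discussion and Conclusion}

We have characterized the functions that can appear in an algebraic program written with radical expressions. Besides continuity, there are two obstructions: one comes from monodromy and complex conjugation, and the other from the failure of local integrality. Being defined piecewise is never an obstruction, and it costs at most two levels of nesting. In particular, every continuous piecewise polynomial objective is a radical expression, while the continuous extension of $xy/(x+y)$ to the closed quadrant is not.

Our results concern existence and depth, and they give no bound on the size of a formula. The indices of the roots come from {\L}ojasiewicz exponents and from Lemma~\ref{lem:cut}, and the number of terms may be very large. We therefore do not suggest converting a piecewise objective into one formula in order to optimize it. The monodromy test needs real constants: over $\Q$, Theorem~\ref{thm:main} holds as stated, but computing $\delta(f)$ also involves the arithmetic of roots of unity. Finally, we have shown that the gap of two is attained only for $\delta(f)=0$, and we do not know whether it is attained at every piecewise depth.

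\end{document}
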